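\documentclass[3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gr}{gr}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Near-optimal approximation of multirate systems with a number of states independent of the period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $(m,n)$-multirate system with $d$ states and finite Hilbert-Schmidt norm has an optimal $(m/q,n/q)$-multirate approximant, which may need $qd$ states. We prove that for every $k\geq d$, some approximant with $k$ states has a squared error of at most $1+Cd/k$ times the optimal one, where $C$ is an absolute constant. For $k\leq qd/2$, the order $d/k$ cannot be improved. We also determine the exact worst-case ratio when the squared errors are compared in every input direction separately; it is at most $(k+1)/(k+1-d)$. The input and output spaces are arbitrary separable complex Hilbert spaces.
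\end{abstract}

\maketitle

\section{Introduction}

Periodic and multirate models are used for rotating machinery, filter banks and sampled-data control loops \cite{BiCo,Vaid}. The cost of analysing or implementing such a model grows with its period and with its state dimension, so one would like to shorten the former without enlarging the latter.

In this paper, we show that this can be done at a bounded price. Let $\Sigma$ be an $(m,n)$-multirate system with $d<\infty$ states and finite Hilbert-Schmidt norm $|\Sigma|$, see \cite{BaPe,Kur}, and let $\delta$ be its distance to the class of all $(m/q,n/q)$-multirate systems. For every $k\geq d$, we find a stable member $\Sigma'$ of this class which has $k$ states and satisfies
\begin{equation}\label{eq:intro}
 |\Sigma-\Sigma'|^2\leq\min\Big\{\frac{k+1}{k+1-d},\ 1+C\,\frac dk\Big\}\,\delta^2,
\end{equation}
where $C$ is an absolute constant. In particular, the state dimension can be kept unchanged at the cost of a constant factor in the error, however long the old and new periods are. Matching lower bounds show that for $0<\varepsilon\leq1$, the worst-case number of states needed for a squared error of $(1+\varepsilon)\delta^2$ is of the exact order $d\min\{q,1/\varepsilon\}$.

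Without a bound on the state dimension, optimal approximants were found by Chen and Qiu \cite{ChQiu} for time-invariant targets, and by Saadat Mehr and Chen \cite{MeCh} for other periods. The work closest to ours is that of Kurula, who treats Hilbert spaces and realizes the optimal approximant on $X^q$, where $X$ is the state space of $\Sigma$ \cite[Thm 4.4]{Kur}. For $\dim X=d$, the existence of a realization of this size is the endpoint $k=qd$ of our Thm \ref{thm:main}. Model reduction methods for periodic systems, such as \cite{LoOr,MGB}, address the complementary task of lowering the state dimension while keeping the period.

The argument has the following steps:
\begin{enumerate}
\item representing state spaces by chains of subspaces of $\ell^2$,
\item rounding an average of chains to a single chain, which already gives the first bound in \eqref{eq:intro},
\item bounding from below the error caused by removing states, with an arbitrary price per state at each instant,
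\item turning this bound, by duality and a colouring argument, into a way of removing prescribed numbers of states at all instants of the new period simultaneously, and
\item constructing systems for which the estimates are sharp.
\end{enumerate}
Steps three and four make $C$ independent of the new period. Time lifting would only control the state dimension at one instant per period.

Several ideas are borrowed. Step one uses the standard shift realization, see \cite{DeVe}. Step two is a periodic version of the Iokhvidov--Ky Fan fixed point argument, which Treil and Volberg \cite{TrVo} applied to Hankel operators. The decay condition in step three is modelled on those in admissibility theory \cite{Zwart}, and the eigenvalue counts in step four are weak forms of restricted invertibility \cite{BoTz}. The ratio $(k+1)/(k+1-d)$ also occurs in column subset selection for matrices \cite{GuSi}.

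We fix the setting in \S\ref{sec:multirate}. Chains are studied in \S\ref{sec:chains} and the removal of states in \S\ref{sec:remove}. The main result is stated and proved in \S\ref{sec:approx}.

\section{Multirate state-space systems}\label{sec:multirate}

Let $U$, $X$ and $Y$ be separable complex Hilbert spaces. For positive integers $m,n$, set $\overline m:=m/\gcd(m,n)$, $\overline n:=n/\gcd(m,n)$ and $T:=m\overline n$. As in \cite{Kur}, an \emph{$(m,n)$-multirate system} $\Sigma$ is given by
\begin{equation}\label{eq:sys}
 x_{t+1}=A_tx_t+B_tu_t^\circ,\qquad y_t^\circ=C_tx_t+D_tu^\circ_t,
\end{equation}
with $T$-periodic bounded operators and $u_t^\circ\in U$, $x_t\in X$, $y_t^\circ\in Y$. The input $u$ enters through $u^\circ_{\overline ms}=u_s$, the other $u_t^\circ$ being zero, and the output is $y_r=y^\circ_{\overline nr}$. We say that $\Sigma$ has $\dim X$ \emph{states}, and that it is \emph{stable} if $A_{T-1}\cdots A_0$ has spectral radius less than one.

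The map $u\mapsto y$ does not change if we replace $B_t,D_t$ by zero when $\overline m\nmid t$, and $C_t,D_t$ by zero when $\overline n\nmid t$. We always make these replacements before forming the \emph{impulse responses}
$$
 h_tu:=(C_{t+1}B_tu,\ C_{t+2}A_{t+1}B_tu,\ \ldots),\qquad u\in U.
$$
Let $\cH:=\ell^2(\mathbb N_0;Y)$, and let $\av_t$ denote the mean of a periodic sequence. For $u\in U$ and an orthonormal basis $(e_\ell)$ of $U$, we put
\begin{equation}\label{eq:norm}
 |\Sigma|_u^2:=\overline n\,\av_t\big(\|D_tu\|^2+\|h_tu\|_{\cH}^2\big),\qquad
 |\Sigma|^2:=\sum_\ell|\Sigma|_{e_\ell}^2.
\end{equation}
If $|\Sigma|<\infty$, then every $h_t:U\to\cH$ is a Hilbert-Schmidt operator. We will often use that
\begin{equation}\label{eq:swap}
 \av_t\sum_{a\in\mathbb Z}f(a,t)=\av_a\sum_{t\in\mathbb Z}f(a,t)
\end{equation}
whenever $f\geq0$ is periodic under simultaneous shifts of both arguments.

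\begin{remark}
The norm $|\Sigma|$ is the one in \cite[(4.1)]{Kur}. Indeed, let $G_0,\ldots,G_{m-1}$ form the first column of the harmonic transfer function. For small $z\neq0$, the vectors $G_i(z)u$ are the discrete Fourier coefficients of $r\mapsto z^{\overline nr}y_r$, where $y$ is the response to $s\mapsto z^{-\overline ms}u$. Parseval's identity in $r$ and in $z$, followed by \eqref{eq:swap}, gives $\sum_i\|G_iu\|_{H^2}^2=|\Sigma|_u^2$.
\end{remark}

From now on, $q\geq2$ is a common divisor of $m$ and $n$, and $p:=T/q$. Both $\overline m$ and $\overline n$ divide $p$, and the $(m/q,n/q)$-multirate systems are the systems \eqref{eq:sys} with $p$-periodic operators. Assume that $|\Sigma|<\infty$, and define
$$
 \widetilde h_t:=\frac1q\sum_{j=0}^{q-1}h_{t+jp},\qquad \widetilde D_t:=\frac1q\sum_{j=0}^{q-1}D_{t+jp}.
$$
Averaging is the orthogonal projection onto the $p$-periodic sequences. These are therefore the data of the optimal approximant $\widetilde\Sigma$ in \cite{Kur}, and every $(m/q,n/q)$-multirate system $\Sigma'$ satisfies
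\begin{equation}\label{eq:pyth}
 |\Sigma-\Sigma'|_u^2=|\Sigma-\widetilde\Sigma|_u^2+|\widetilde\Sigma-\Sigma'|_u^2,\qquad u\in U.
\end{equation}

\section{Chains of subspaces}\label{sec:chains}

Let $\sigma$ be the backward shift on $\cH$, so that $S:=\sigma^*$ is an isometry. We write $P_K$ for the orthogonal projection onto a subspace $K$, and $P_K^\perp:=I-P_K$. Intervals $[a,c]$ of time consist of integers.

\begin{definition}
A \emph{chain} is a periodic sequence $K=(K_t)_{t\in\mathbb Z}$ of finite-dimensional subspaces of $\cH$ with $\sigma K_t\subset K_{t+1}$. For a periodic sequence $g$ of Hilbert-Schmidt operators into $\cH$, we set
$$
 \err(K,g):=\av_t\|P_{K_t}^\perp g_t\|_{HS}^2.
$$
\end{definition}

Some power of $\sigma$ maps $K_t$ into itself, and $\sigma^j\to0$ strongly. Since $\dim K_t<\infty$, it follows that $\|\sigma^j|_{K_t}\|$ decays exponentially in $j$.

\begin{lemma}\label{lem:real}
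Let $\Sigma$ be $(m,n)$-multirate with $|\Sigma|<\infty$.
\begin{enumerate}
\item If $\Sigma$ has $d<\infty$ states, then there is a $T$-periodic chain $K$ with $\dim K_t\leq d$ and $\ran h_t\subset K_t$.
\item Let $K'$ be a $p$-periodic chain with $\dim K_t'\leq k$, and let $V_t:K'_{t-1}\to\mathbb C^k$ be $p$-periodic isometries. Then
\begin{equation}\label{eq:real}
 A_t':=V_{t+1}\sigma V_t^*,\quad B_t':=V_{t+1}P_{K_t'}\widetilde h_t,\quad C_t'x:=(V_t^*x)_0,\quad D_t':=\widetilde D_t
\end{equation}
define a stable $(m/q,n/q)$-multirate system $\Sigma'$ with $k$ states, and $|\widetilde\Sigma-\Sigma'|_u^2\leq\overline n\av_t\|P_{K'_t}^\perp\widetilde h_tu\|^2$ for all $u\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K_t$ be the span of all $\sigma^jh_{t-j}u$ with $j\geq0$ and $u\in U$. Each of these sequences is the free output generated by some state $x_{t+1}$, so that $\dim K_t\leq d$. This proves item one.

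The system \eqref{eq:real} is stable by the exponential decay noted above. Its impulse response arises from $P_{K_t'}\widetilde h_tu$ by setting some entries to zero. The same entries of $\widetilde h_tu$ vanish, so this does not increase the error.
\end{proof}

Call a periodic sequence of bounded operators $Q_t\geq0$ on $\cH$ \emph{superinvariant} if $Q_t\geq SQ_{t+1}S^*$ for all $t$. This property is preserved by sums, positive multiples and time shifts. For a chain $K$, the sequence $P_{K_t}^\perp$ is superinvariant, because $SK_{t+1}^\perp\subset K_t^\perp$. The next lemma leads back from superinvariant sequences to chains. We denote by $\nu(Q_t)$ the dimension of the spectral subspace of $Q_t$ for $[0,1)$.

\begin{lemma}\label{lem:round}
If $Q$ is superinvariant and all $\nu(Q_t)$ are finite, then there is a chain $K$ with the same period as $Q$, such that $\dim K_t=\nu(Q_t)$ and $P_{K_t}^\perp\leq Q_t$ for all $t$.
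\end{lemma}

\begin{proof}
Let $E_t^-$ and $E_t^+$ be the spectral subspaces of $Q_t$ for $[0,1)$ and $[1,\infty)$. For small $\epsilon>0$, the operator $H_t:=I-(Q_t+\epsilon)^{-1}$ is uniformly negative on $E_t^-$ and uniformly positive on $E_t^+$. The inequality $S(Q_{t+1}+\epsilon)S^*\leq Q_t+\epsilon$ says that $(Q_t+\epsilon)^{-1/2}S(Q_{t+1}+\epsilon)^{1/2}$ is a contraction, and hence
\begin{equation}\label{eq:expand}
 S^*H_tS\geq H_{t+1}.
\end{equation}

Let $\mathcal Z_t$ be the set of operators $Z:E_t^+\to E_t^-$ such that the form of $H_t$ is nonnegative on the graph $\gr Z$. These are the contractions for the equivalent norms $\langle|H_t|x,x\rangle^{1/2}$, so $\mathcal Z_t$ is convex and compact in the weak operator topology. To a periodic sequence $Z_t\in\mathcal Z_t$, assign the set of all periodic sequences $Z_t'\in\mathcal Z_t$ with $S\gr Z_{t+1}\subset\gr Z_t'$, the period always being that of $Q$. This inclusion means that
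$$
 (P_{E_t^-}-Z_t'P_{E_t^+})\,S\,(x+Z_{t+1}x)=0,\qquad x\in E_{t+1}^+.
$$
The assigned set is thus convex. The assignment has a closed graph, since the spaces $E_t^-$ are finite-dimensional, so that weak convergence in $\mathcal Z_t$ is bounded strong convergence. The set is also nonempty: by \eqref{eq:expand}, $S\gr Z_{t+1}$ is the graph of a contraction on a subspace of $E_t^+$, and this contraction extends to $E_t^+$.

A set-valued self-map of a nonempty compact convex set in a locally convex space has a fixed point if it has a closed graph and nonempty convex values \cite{Glick}. Our fixed point sets are compact and they decrease as $\epsilon\downarrow0$, so they have a common element $(Z_t)$. Then $K_t:=(\gr Z_t)^\perp$ is a chain with $\dim K_t=\dim E_t^-$. Nonnegativity of $H_t$ on $K_t^\perp$ gives $\|(Q_t+\epsilon)^{-1/2}P_{K_t}^\perp\|\leq1$, that is, $P_{K_t}^\perp\leq Q_t+\epsilon$. Now let $\epsilon\downarrow0$.
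\end{proof}

We turn to lower bounds for the error. Fix a chain $K$ and a periodic sequence of bounded operators $b_t:U\to K_t$. For $x\in K_t$ and $a\leq t$, put
$$
 x(a):=P_{K_a}S^{t-a}x.
$$
The map $x\mapsto x(a)$ is the adjoint of $\sigma^{t-a}:K_a\to K_t$. Consequently, $(x(c))(a)=x(a)$ for $a\leq c\leq t$, and $\|x(a)\|$ is nondecreasing in $a$ and decays exponentially as $a\to-\infty$. The controllability Gramian $W_t$ on $K_t$ is defined by
$$
 \langle W_tx,x\rangle:=\sum_{a\leq t}\|b_a^*x(a)\|^2.
$$
For a sequence $\tau_t\geq0$, we abbreviate $\tau[a,c]:=\sum_{t=a}^c\tau_t$.

\begin{lemma}\label{lem:lower}
Let $\tau_t\geq0$ be periodic, and assume that
\begin{equation}\label{eq:decay}
 \tau[a,t]\,\|x(a)\|^2\leq\langle W_tx,x\rangle,\qquad a\leq t,\quad x\in K_t.
\end{equation}
Then every chain $K'$ satisfies $\av_t\tau_t(\dim K_t-\dim K_t')\leq\pi^3\err(K',b)$.
\end{lemma}

\begin{proof}
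Let $J_t:\cH\to\ell^2(\mathbb Z;Y)$ be the isometry which places a sequence at the times $t+1,t+2,\ldots$, and let $\mathcal O_t:=J_t|_{K_t}$. On $\ell^2(\mathbb Z;U)$, define
$$
 \mathbf Eu:=\sum_{a\in\mathbb Z}J_aP_{K_a'}^\perp b_au_a,\qquad
 \mathcal C_tu:=\sum_{a\leq t}\sigma^{t-a}b_au_a\in K_t.
$$
These operators are bounded by exponential decay, and $\mathcal C_t\mathcal C_t^*=W_t$.

Fix $t$ with $\tau_t>0$. Then $W_t$ is invertible by \eqref{eq:decay}, and $\mathcal V_t:=\mathcal C_t^*W_t^{-1/2}$ is an isometry. For $u$ supported in $(-\infty,t]$, we have $\mathcal C_tu-J_t^*\mathbf Eu=\sum_{a\leq t}\sigma^{t-a}P_{K_a'}b_au_a\in K_t'$. Hence $W_t-\mathcal O_t^*\mathbf E\mathcal C_t^*$ has rank at most $\dim K_t'$. So does $I-\Xi_t$, where $\Xi_t:=W_t^{-1/4}\mathcal O_t^*\mathbf E\mathcal V_tW_t^{-1/4}$, and therefore
\begin{equation}\label{eq:rank}
 \dim K_t-\dim K_t'\leq\|\Xi_t\|_{HS}^2.
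\end{equation}

Next consider the subspaces
$$
 \mathcal F_a:=\ell^2((-\infty,a];Y)\oplus J_aK_a,\qquad
 \mathcal F'_c:=\ell^2((c,\infty);U)\oplus\ran\mathcal C_c^*,
$$
which increase with $a$ and decrease with $c$, respectively. For $x\in K_t$ and $a\leq t\leq c$, we claim that
\begin{equation}\label{eq:twosided}
 \tau[a,t]\,\|P_{\mathcal F_a}\mathcal O_tx\|^2\leq\langle W_tx,x\rangle,\qquad
 \tau[t,c]\,\|P_{\mathcal F_c'}\mathcal V_tx\|^2\leq\langle W_tx,x\rangle.
\end{equation}
The first inequality is \eqref{eq:decay}, because $P_{\mathcal F_a}\mathcal O_tx=J_ax(a)$. For the second, observe that $\mathcal V_tx$ vanishes after time $t$, and that every $v\in K_c$ satisfies $\langle\mathcal V_tx,\mathcal C_c^*v\rangle=\langle W_t^{1/2}x,v(t)\rangle$ and $\|\mathcal C_c^*v\|^2\geq\tau[t,c]\,\|v(t)\|^2$.

Put $F_a:=P_{\mathcal F_a}-P_{\mathcal F_{a-1}}$ and $F_c':=P_{\mathcal F'_c}-P_{\mathcal F'_{c+1}}$. Since $\tau[a,t]$ and $\tau[t,c]$ tend to infinity, \eqref{eq:twosided} gives $\mathcal O_t=\sum_{a\leq t}F_a\mathcal O_t$ and $\mathcal V_t=\sum_{c\geq t}F_c'\mathcal V_t$. The operator $Z_a:=\mathcal O_t^*P_{\mathcal F_a}\mathcal O_t$ satisfies $Z_a\leq I$ and $\tau[a,t]Z_a\leq W_t$. Thus $Z_a^{1/2}(I+\tau[a,t]W_t^{-1})Z_a^{1/2}\leq2I$, or equivalently $Z_a\leq2(I+\tau[a,t]W_t^{-1})^{-1}$. Summation by parts yields
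$$
 \sum_{a\leq t}\sqrt{\tau[a,t]}\;\mathcal O_t^*F_a\mathcal O_t
 =\sum_{a\leq t}\big(\sqrt{\tau[a,t]}-\sqrt{\tau[a+1,t]}\big)Z_a
 \leq2\int_0^\infty(I+r^2W_t^{-1})^{-1}\,dr=\pi W_t^{1/2}.
$$
So $\sum_{a\leq t}\tau[a,t]^{1/4}F_a\mathcal O_tW_t^{-1/4}$ has norm at most $\sqrt\pi$. By the same argument, so does $\sum_{c\geq t}\tau[t,c]^{1/4}F_c'\mathcal V_tW_t^{-1/4}$. Factoring these two operators out of $\Xi_t$, we obtain
\begin{equation}\label{eq:xi}
 \|\Xi_t\|_{HS}^2\leq\pi^2\sum_{a\leq t}\sum_{c\geq t}\frac{\|F_a\mathbf EF_c'\|_{HS}^2}{\sqrt{\tau[a,t]\,\tau[t,c]}}.
\end{equation}

For fixed $a\leq c$ with $L:=\tau[a,c]>0$, divide $(0,L)$ into consecutive intervals of lengths $\tau_a,\ldots,\tau_c$. On the interval belonging to $t$ we have $r\leq\tau[a,t]$ and $L-r\leq\tau[t,c]$, whence
$$
 \sum_{t\in[a,c],\ \tau_t>0}\frac{\tau_t}{\sqrt{\tau[a,t]\,\tau[t,c]}}\leq\int_0^L\frac{dr}{\sqrt{r(L-r)}}=\pi.
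$$
Multiply \eqref{eq:rank} and \eqref{eq:xi} by $\tau_t$, average, and use \eqref{eq:swap}. This gives
$$
 \av_t\tau_t(\dim K_t-\dim K_t')\leq\pi^3\av_c\sum_a\|F_a\mathbf EF_c'\|^2_{HS}\leq\pi^3\av_c\|\mathbf EF_c'\|_{HS}^2.
$$
Finally, let $\mathbf E_i$ be row $i$ of $\mathbf E$. Two more applications of \eqref{eq:swap} show that
$$
 \av_c\|\mathbf EF_c'\|_{HS}^2=\av_i\sum_c\|\mathbf E_iF_c'\|_{HS}^2\leq\av_i\|\mathbf E_i\|_{HS}^2=\err(K',b),
$$
which completes the proof.
\end{proof}

\section{Removing states periodically}\label{sec:remove}

Up to and including Lemma \ref{lem:remove}, both the chain $K$ and the sequence $b_t:U\to K_t$ are $p$-periodic. For $\xi\in K_c$, define
$$
 \Gamma_t^\xi:=\sum_{i\geq t,\ i\equiv c\ (\mathrm{mod}\ p)}(S^{i-t}\xi)(S^{i-t}\xi)^*.
$$
These operators are bounded because $\xi\in\ell^1(\mathbb N_0;Y)$. They form a $p$-periodic superinvariant sequence, and
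\begin{equation}\label{eq:cost}
 \sum_{t=0}^{p-1}\tr(b_t^*\Gamma_t^\xi b_t)=\sum_{j\geq0}\|b_{c-j}^*S^j\xi\|^2=\langle W_c\xi,\xi\rangle.
\end{equation}

\begin{definition}
An \emph{atom} consists of an interval $[a,c]\subset[0,p-1]$ and two vectors $y,\xi\in K_c$ such that
$$
 \|y\|=1,\qquad\|y(a)\|^2\geq0.99,\qquad yy^*\leq P_{K_c}\Gamma_c^\xi P_{K_c}.
$$
Its \emph{cost} is $\langle W_c\xi,\xi\rangle$.
\end{definition}

An atom serves to remove one state during $[a,c]$. For $t\in[a,c]$, it satisfies
\begin{equation}\label{eq:atom}
 y(t)y(t)^*\leq P_{K_t}\Gamma_t^\xi P_{K_t}\qquad\text{and}\qquad\|J_cy-J_ty(t)\|\leq1/10,
\end{equation}
with $J_t$ as in the proof of Lemma \ref{lem:lower}. Indeed, for $v\in K_t$, superinvariance gives $|\langle v,y(t)\rangle|^2=|\langle\sigma^{c-t}v,y\rangle|^2\leq\langle\Gamma_c^\xi\sigma^{c-t}v,\sigma^{c-t}v\rangle\leq\langle\Gamma_t^\xi v,v\rangle$. The second inequality holds because $J_ty(t)$ is the orthogonal projection of $J_cy$ onto $J_tK_t$.

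\begin{lemma}\label{lem:dual}
Let $\lambda\geq0$, and let the numbers $\tau_t\geq0$ and the operators $R_t\geq0$ on $K_t$ be $p$-periodic. Assume that every atom satisfies
\begin{equation}\label{eq:dual}
 \tau[a,c]\leq\lambda\langle W_c\xi,\xi\rangle+\sum_{i=a}^c\langle R_iy(i),y(i)\rangle.
\end{equation}
Then, for all $a\leq t$ and $x\in K_t$,
$$
 \tau[a,t]\,\|x(a)\|^2\leq1600\,w,\qquad\text{where}\quad
 w:=\sum_{i\leq t}\big(\lambda\|b_i^*x(i)\|^2+\langle R_ix(i),x(i)\rangle\big).
$$
\end{lemma}

\begin{proof}
By exponential decay, we may assume that $a$ maximizes the left-hand side, and that the maximum is positive. Let $c\in[a,t]$ be the largest index with $0.995\,\|x(c)\|^2\leq\|x(a)\|^2$. The choice of $a$ implies $\tau[c+1,t]\leq0.995\,\tau[a,t]$, so that $\tau[a,t]\leq200\,\tau[a,c]$. It remains to prove that $\tau[a,c]\,\|x(a)\|^2\leq8w$.

The blocks $[jp,jp+p-1]$ cut $[a,c]$ into $r\geq0$ full blocks and at most two other pieces. For a piece $[a',c']$, the vectors $y=\xi=x(c')/\|x(c')\|$ form an atom after a time shift by a multiple of $p$. Hence \eqref{eq:dual} gives $\tau[a',c']\,\|x(a)\|^2\leq w$, and it suffices to show that
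\begin{equation}\label{eq:blocks}
 r\,\tau[0,p-1]\,\|x(a)\|^2\leq6w.
\end{equation}

Let $r\geq1$, and shift time so that the last full block is $[0,p-1]$. Put $V:=P_{K_{p-1}}S^p|_{K_{p-1}}$, so that $V^ix(p-1)=x(p-1-ip)$. With $l:=\lceil r/2\rceil$ and $|z|=1$, define
$$
 \Phi_z:=l^{-1/2}\sum_{i=0}^{l-1}z^iV^i,\qquad\xi_z:=\Phi_zx(p-1),\qquad
 y_z:=\Phi_z\xi_z=\sum_{i=0}^{2l-2}\theta_iz^ix(p-1-ip).
$$
Here $\theta_i=\min\{i+1,2l-1-i\}/l\leq1$ and $\sum_i\theta_i^2\geq2l/3\geq r/3$. By the Cauchy-Schwarz inequality, $y_zy_z^*\leq\sum_{i\geq0}(V^i\xi_z)(V^i\xi_z)^*$, and the latter sum is the compression of $\Gamma_{p-1}^{\xi_z}$ to $K_{p-1}$. It follows that
$$
 100\,\tau[0,p-1]\big(\|y_z(0)\|^2-0.99\|y_z\|^2\big)\leq\lambda\langle W_{p-1}\xi_z,\xi_z\rangle+\sum_{i=0}^{p-1}\langle R_iy_z(i),y_z(i)\rangle.
$$
Indeed, if the left-hand side is positive, then $y_z$ and $\xi_z$, divided by $\|y_z\|$, form an atom on $[0,p-1]$, and the left-hand side is at most $\tau[0,p-1]\,\|y_z\|^2$.

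Now take the mean over $|z|=1$. By Parseval's identity, the right-hand side has mean at most $w$, and the left-hand side has mean
$$
 100\,\tau[0,p-1]\sum_{i=0}^{2l-2}\theta_i^2\big(\|x(-ip)\|^2-0.99\|x(p-1-ip)\|^2\big).
$$
As $2l-2\leq r-1$, all times here lie in $[a,c]$, so each difference is at least $0.005\,\|x(a)\|^2$. This proves \eqref{eq:blocks}.
\end{proof}

The next lemma converts a saving of states \emph{in expectation}, by chains of any period, into a saving \emph{at every instant} by one $p$-periodic chain.

\begin{lemma}\label{lem:remove}
Let $s_t\geq0$ be a $p$-periodic sequence of integers and let $\Delta>0$. Assume that a random chain $K'$, with finitely many outcomes, satisfies
$$
 \err(K',b)\leq\Delta\qquad\text{and}\qquad\mathbb E(\dim K_t-\dim K_t')\geq10^7s_t,\quad t\in\mathbb Z.
$$
Then there is a $p$-periodic chain $K''$ with $\dim K_t''\leq\dim K_t-s_t$ for all $t$ and $\err(K'',b)\leq50\Delta$.
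\end{lemma}

\begin{proof}
\emph{Step 1: weighted atoms.} Consider finite families of atoms with nonnegative weights. Let $\gamma$ be the weighted sum of the costs. For $t\in[0,p-1]$, let $\mu_t$ be the total weight of the atoms whose intervals contain $t$, and let $Z_t$ be the weighted sum of their operators $y(t)y(t)^*$ on $K_t$. We claim that some family satisfies
\begin{equation}\label{eq:pack}
 \gamma<p\Delta,\qquad Z_t<I\ \text{ for all }t,\qquad\mu_t>200s_t\ \text{ whenever }s_t>0.
\end{equation}

Otherwise, the convex cone of attainable triples $(\gamma,(Z_t),(\mu_t)_{s_t>0})$ is disjoint from the open convex set \eqref{eq:pack}, in a finite-dimensional real space. Some nonzero functional $\lambda\gamma+\sum_t\tr(R_tZ_t)-\sum_t\tau_t\mu_t$, with $\tau_t:=0$ when $s_t=0$, is then nonnegative on the cone and nonpositive on the open set. The first property gives \eqref{eq:dual}. The second gives $\lambda\geq0$, $R_t\geq0$, $\tau_t\geq0$ and
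\begin{equation}\label{eq:sep}
 \lambda p\Delta+\sum_{t=0}^{p-1}\tr R_t\leq200\sum_{t=0}^{p-1}\tau_ts_t.
\end{equation}
The right-hand side is positive, since the functional is nonzero. Extend $R$ and $\tau$ periodically, and set $b_t':=\begin{bmatrix}\sqrt\lambda\,b_t&R_t^{1/2}P_{K_t}\end{bmatrix}$ on the input space $U\oplus\cH$. By Lemma \ref{lem:dual}, we can apply Lemma \ref{lem:lower} to $b'$ and $\tau/1600$. Taking expectations, we get
$$
 \frac{10^7}{1600\,\pi^3}\sum_{t=0}^{p-1}\tau_ts_t\leq p\,\mathbb E\err(K',b')\leq\lambda p\Delta+\sum_{t=0}^{p-1}\tr R_t.
$$
This contradicts \eqref{eq:sep}, because $10^7/(1600\pi^3)>201$. The claim follows.

As \eqref{eq:pack} is an open condition, the weights can be taken rational. After repeating atoms, all weights equal $1/L$ for some positive integer $L$. Let $\mathcal A_t$ be the collection of the $L\mu_t$ atoms whose intervals contain $t$. To an atom on $[a,c]$ we attach the unit vector $\widehat y:=J_cy$.

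\emph{Step 2: colouring.} We use $L$ colours and proceed in rounds $t=0,\ldots,p-1$. In round $t$, for as long as possible, we give an uncoloured member of $\mathcal A_t$ a colour, subject to two rules:
\begin{enumerate}
\item[(i)] its vector $\widehat y$ has distance at least $1/2$ from the span of the vectors attached to the members of $\mathcal A_t$ which already have that colour;
\item[(ii)] afterwards, for each $t'\in[t,p-1]$, at most $\mu_{t'}/2$ members of $\mathcal A_{t'}$ have that colour.
\end{enumerate}
Consider the situation at the end of round $t$. By (ii), at least $L\mu_t/2$ members of $\mathcal A_t$ are uncoloured. Fix a colour. Let $r$ be the number of members of $\mathcal A_t$ with this colour, and let $F$ be the span of their vectors $\widehat y$.

A member of $\mathcal A_t$ barred from this colour by (i) has $\|P_FJ_ty(t)\|^2\geq(\sqrt3/2-1/10)^2>1/2$, by \eqref{eq:atom}. Since $Z_t\leq I$, the sum of $\|P_FJ_ty(t)\|^2$ over $\mathcal A_t$ is at most $Lr$. So at most $2Lr$ members are barred by (i).

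If some member of $\mathcal A_t$ is barred by (ii), let $t'\geq t$ be the first time for which $\mathcal A_{t'}$ has exactly $\lfloor\mu_{t'}/2\rfloor$ members of this colour. All members barred by (ii) belong to $\mathcal A_{t'}$. Every atom coloured so far contains a time $\leq t$, so the coloured members of $\mathcal A_{t'}$ lie in $\mathcal A_t$. Hence $\lfloor\mu_{t'}/2\rfloor\leq r$, and at most $L\mu_{t'}\leq L(2r+2)$ members are barred by (ii).

Altogether $\mu_t/2\leq4r+2$. Since $\mu_t\geq200s_t$ and $r$ is an integer, $r\geq25s_t$.

\emph{Step 3: counting eigenvalues.} List these $r$ atoms in the order in which they were coloured. Each of their intervals contains all times from the round of its colouring up to $t$. By (i), the Gram-Schmidt process therefore produces orthonormal vectors $v_i$ with $\langle\widehat y_i,v_i\rangle\geq1/2$. Then \eqref{eq:atom} gives $\operatorname{Re}\langle J_ty_i(t),v_i\rangle\geq2/5$. Thus the singular values of $\begin{bmatrix}y_1(t)&\cdots&y_r(t)\end{bmatrix}$ have sum at least $2r/5$, while their squares have sum at most $r$. Those which are at least $1/5$ have sum at least $r/5$, so by the Cauchy-Schwarz inequality there are at least $r/25\geq s_t$ of them.

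Choose a colour whose atoms have total cost at most $p\Delta$; this is possible because all atoms together cost $L\gamma$. Let $\Gamma$ be $50$ times the sum of their sequences $\Gamma^\xi$. By \eqref{eq:atom} and the above, each $K_t$ has an $s_t$-dimensional subspace $M_t$ on which $\langle\Gamma_tv,v\rangle\geq2\|v\|^2$. Define a $p$-periodic superinvariant sequence by
$$
 Q_t:=\Gamma_t+\big(1+\max_i\|\Gamma_i\|\big)P_{K_t}^\perp.
$$
From $\|\Gamma_t^{1/2}(v+f)\|^2\geq\frac12\|\Gamma_t^{1/2}v\|^2-\|\Gamma_t\|\,\|f\|^2$ we get $\langle Q_tx,x\rangle\geq\|x\|^2$ for $x\in M_t\oplus K_t^\perp$. Hence $\nu(Q_t)\leq\dim K_t-s_t$. Let $K''$ be the chain given by Lemma \ref{lem:round}. As $P_{K_t}^\perp b_t=0$, \eqref{eq:cost} yields $\err(K'',b)\leq\av_t\tr(b_t^*\Gamma_tb_t)\leq50\Delta$.
\end{proof}

Lemma \ref{lem:remove} loses a constant factor in the number of removed states. We compensate for this by superposing independent time shifts of a given chain.

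\begin{proposition}\label{prop:short}
Let $g_t:U\to\cH$ be $p$-periodic Hilbert-Schmidt operators, and let $K$ be a $qp$-periodic chain with $\dim K_t\leq d$. Then there is a $p$-periodic chain $K''$ with $\dim K''_t\leq d$ for all $t$ and
$$
 \err(K'',g)\leq C_0\err(K,g),\qquad C_0:=4\cdot10^{10}.
$$
\end{proposition}

\begin{proof}
Write $\eta^2:=\err(K,g)$. If $\eta=0$, take $K_t'':=\bigcap_jK_{t+jp}$. Otherwise, set $N:=8\cdot10^7$ and $\overline Q_t:=\frac1q\sum_{j=0}^{q-1}P_{K_{t+jp}}^\perp$, so that $\av_t\tr(g_t^*\overline Q_tg_t)=\eta^2$. Let $E_t$ be the spectral subspace of $N\overline Q_t$ for $[0,1)$. It is finite-dimensional, because $I-\overline Q_t$ has finite rank. Lemma \ref{lem:round} gives a $p$-periodic chain $K^0$ with $\dim K_t^0=\dim E_t$, such that $b_t:=P_{K_t^0}g_t$ satisfies
\begin{equation}\label{eq:first}
 \av_t\|g_t-b_t\|_{HS}^2\leq N\eta^2.
\end{equation}
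It remains to remove $s_t:=\max\{\dim E_t-d,0\}$ states from $K_t^0$.

Choose $qp$-periodic orthogonal projections $\Pi_t$ of rank $s_t$, with ranges in $E_t\cap K_t^\perp$. Then $\frac1q\sum_{j}\Pi_{t+jp}\leq P_{E_t}\overline Q_tP_{E_t}\leq I/N$. Let $j_1,\ldots,j_N$ be independent and uniformly distributed in $[0,q-1]$, and put
$$
 Z_t:=\sum_{i=1}^N\Pi_{t+j_ip},\qquad
 Q_t':=N\overline Q_t+2\sum_{i=1}^NP_{K_{t+j_ip}}^\perp\geq P_{E_t}^\perp+2Z_t.
$$
Let $r_t$ be the number of eigenvalues of $Z_t$ which are at least $1/2$. Since $\ran Z_t\subset E_t$, we have $\nu(Q_t')\leq\dim E_t-r_t$. The operator $Z_t$ has trace $Ns_t$ and rank at most $Ns_t$, so these $r_t$ eigenvalues have sum at least $Ns_t/2$. By independence, $\mathbb E\tr Z_t^2\leq Ns_t+N^2s_t/N=2Ns_t$. The Cauchy-Schwarz inequality gives $(Ns_t/2)^2\leq\mathbb Er_t\cdot\mathbb E\tr Z_t^2$, and thus $\mathbb Er_t\geq Ns_t/8=10^7s_t$.

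Apply Lemma \ref{lem:round} to each outcome of $Q'$. We obtain a random chain $K'$ with $\mathbb E(\dim K_t^0-\dim K_t')\geq10^7s_t$ and $\err(K',g)\leq3N\eta^2$. By \eqref{eq:first} and the triangle inequality, $\err(K',b)\leq(\sqrt3+1)^2N\eta^2\leq8N\eta^2$. Lemma \ref{lem:remove}, applied to $K^0$, gives a $p$-periodic chain $K''$ with $\dim K_t''\leq d$ and $\err(K'',b)\leq400N\eta^2$. Using \eqref{eq:first} again, we conclude that $\err(K'',g)\leq441N\eta^2\leq C_0\eta^2$.
\end{proof}

\section{Near-optimal approximation with shorter period}\label{sec:approx}

To state the main result, we need one more quantity. For $k\geq d\geq1$, let
\begin{equation}\label{eq:Lambda}
 \Lambda=\Lambda(q,d,k):=\max\ \lambda_{\min}\Big(\frac1q\sum_{j=0}^{q-1}P_j\Big),
\end{equation}
where the maximum is over all orthogonal projections $P_0,\ldots,P_{q-1}$ of rank $d$ in $\mathbb C^{k+1}$. We have
\begin{equation}\label{eq:Lbounds}
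 \frac1q\Big\lfloor\frac{qd}{k+1}\Big\rfloor\leq\Lambda\leq\frac d{k+1}.
\end{equation}
The upper bound follows by taking traces. For the lower bound, let $P_j$ project onto the coordinates $jd,\ldots,jd+d-1$ modulo $k+1$. In particular, $\Lambda=d/(k+1)$ if $k+1$ divides $qd$. By \eqref{eq:Lbounds} and a rank count, $\Lambda=0$ if and only if $k\geq qd$.

\begin{theorem}\label{thm:main}
Let $q\geq2$ divide $m$ and $n$, and let $1\leq d\leq k<\infty$. Let $\Sigma$ be an $(m,n)$-multirate system with $d$ states and $|\Sigma|<\infty$, and let $\widetilde\Sigma$ be its optimal $(m/q,n/q)$-multirate approximant.
\begin{enumerate}
\item There is a stable $(m/q,n/q)$-multirate system $\Sigma'$ with $k$ states, such that
\begin{equation}\label{eq:main1}
 |\Sigma-\Sigma'|_u^2\leq\frac1{1-\Lambda}\,|\Sigma-\widetilde\Sigma|_u^2\leq\frac{k+1}{k+1-d}\,|\Sigma-\widetilde\Sigma|_u^2,\qquad u\in U.
\end{equation}
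Hence the same inequalities hold for $|\cdot|$. For each choice of $m,n,q,d,k$, the constant $1/(1-\Lambda)$ is the smallest one for which the first inequality in \eqref{eq:main1} can be achieved for all such $\Sigma$.
\item There is a stable $(m/q,n/q)$-multirate system $\Sigma''$ with $k$ states, such that
\begin{equation}\label{eq:main2}
 |\Sigma-\Sigma''|^2\leq\Big(1+C\,\frac dk\Big)\,|\Sigma-\widetilde\Sigma|^2,\qquad C:=10^{11}.
\end{equation}
For each choice of $m,n,q,d,k$ with $k\leq qd/2$, this fails for some $\Sigma$ if $C$ is replaced by a number less than $1/10$.
\end{enumerate}
Both approximants can be taken of the form \eqref{eq:real}.
\end{theorem}

The following example, which we give ahead of the proof, supplies the extremal systems.

\begin{example}\label{ex:sharp}
Let $U=Y=\mathbb C^N$ and $X=\mathbb C^d$. Let $V_j:\mathbb C^d\to\mathbb C^N$ be isometries, indexed modulo $q$, and assume that the mean $\overline P$ of the projections $P_j:=V_jV_j^*$ is invertible. Put $D_t:=0$ and
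$$
 A_{jp}:=0,\qquad B_{jp}:=V_j^*\overline P^{-1},\qquad C_{jp}:=V_{j-1},
$$
and let $A_t:=I$, $B_t:=0$, $C_t:=0$ for $p\nmid t$. An impulse $u$ at time $jp$ produces the single output $P_j\overline P^{-1}u$ at time $(j+1)p$. The corresponding output of $\widetilde\Sigma$ is $u$, and so
\begin{equation}\label{eq:ex1}
 |\Sigma-\widetilde\Sigma|_u^2=\frac{\overline n}p\,\big\langle(\overline P^{-1}-I)u,u\big\rangle.
\end{equation}
Let $\Sigma'$ be any $(m/q,n/q)$-multirate system with $k$ states. Then $\dim\ker B_0'\geq N-k$, and an impulse $u\in\ker B_0'$ at time $jp$ produces no later output. Therefore
\begin{equation}\label{eq:ex2}
 |\widetilde\Sigma-\Sigma'|_u^2\geq\frac{\overline n}p\,\|u\|^2,\qquad u\in\ker B_0'.
\end{equation}
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K$ be the chain in item 1 of Lemma \ref{lem:real}, and put $\overline P_t:=\frac1q\sum_{j=0}^{q-1}P_{K_{t+jp}}$. The compression of $P_{K_{t+jp}}$ to a $(k+1)$-dimensional subspace is a positive contraction of rank at most $d$, so it is dominated by a projection of rank $d$ in that subspace. By \eqref{eq:Lambda}, $\overline P_t$ thus has at most $k$ eigenvalues greater than $\Lambda$. Lemma \ref{lem:round}, applied to $(I-\overline P_t)/(1-\Lambda)$, gives a $p$-periodic chain $K'$ with $\dim K_t'\leq k$ and
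\begin{equation}\label{eq:Pbar}
 \overline P_t\leq P_{K_t'}+\Lambda P_{K_t'}^\perp.
\end{equation}

Fix $t$, $u$ and $\lambda\in(\Lambda,1)$. Put $f_j:=h_{t+jp}u\in K_{t+jp}$ and $f:=\widetilde h_tu$, and set
$$
 x:=P_{K_t'}f+\lambda^{-1}P_{K_t'}^\perp f,\qquad
 \beta:=\langle f,x\rangle=\|f\|^2+(\lambda^{-1}-1)\|P_{K_t'}^\perp f\|^2.
$$
Then $\langle\overline P_tx,x\rangle\leq\beta$ by \eqref{eq:Pbar}, and so
$$
 2\beta=\frac2q\sum_j\operatorname{Re}\langle f_j,P_{K_{t+jp}}x\rangle\leq\frac1q\sum_j\|f_j\|^2+\beta.
$$
Since $f$ is the mean of the $f_j$, this says that $(\lambda^{-1}-1)\|P_{K_t'}^\perp f\|^2\leq\frac1q\sum_j\|f_j-f\|^2$. Let $\lambda\downarrow\Lambda$ and average over $t$. By Lemma \ref{lem:real}, the system \eqref{eq:real} satisfies
$$
 |\widetilde\Sigma-\Sigma'|_u^2\leq\frac\Lambda{1-\Lambda}\,|\Sigma-\widetilde\Sigma|_u^2,
$$
and \eqref{eq:main1} follows from \eqref{eq:pyth} and \eqref{eq:Lbounds}.

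If $\Lambda=0$, the constant is optimal by \eqref{eq:pyth}. If $\Lambda>0$, use Example \ref{ex:sharp} with $N=k+1$ and maximizers in \eqref{eq:Lambda}, so that $\overline P^{-1}-I\leq(\Lambda^{-1}-1)I$. For every competitor $\Sigma'$ with $k$ states and every nonzero $u\in\ker B_0'$, formulas \eqref{eq:pyth}, \eqref{eq:ex1} and \eqref{eq:ex2} show that $|\Sigma-\Sigma'|_u^2$ is positive and at least $|\Sigma-\widetilde\Sigma|_u^2/(1-\Lambda)$. This proves item one.

For $k\geq2d$, item one implies \eqref{eq:main2}, because $d/(k+1-d)\leq2d/k$. For $d\leq k<2d$, apply Prop.\ \ref{prop:short} to $K$ and $g=\widetilde h$. Since $P_{K_t}^\perp\widetilde h_t=P_{K_t}^\perp(\widetilde h_t-h_t)$, the system $\Sigma''$ which \eqref{eq:real} associates with $K''$ satisfies
$$
 |\widetilde\Sigma-\Sigma''|^2\leq\overline n\,C_0\err(K,\widetilde h)\leq C_0\,|\Sigma-\widetilde\Sigma|^2.
$$
As $C_0\leq Cd/k$, we obtain \eqref{eq:main2} from \eqref{eq:pyth}.

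Finally, let $k\leq qd/2$, so that $r:=\lceil2k/d\rceil\leq q$. In Example \ref{ex:sharp}, take $N=rd$, and let $P_j$ project onto block number $j$ modulo $r$ of $\mathbb C^N=(\mathbb C^d)^r$. Then $\overline P\geq\lfloor q/r\rfloor I/q\geq I/(2r)$ and $N-k\geq N/2$. Sum \eqref{eq:ex1} over an orthonormal basis of $U$, and \eqref{eq:ex2} over one of $\ker B_0'$. For every competitor $\Sigma'$ with $k$ states, this gives
$$
 \frac{|\widetilde\Sigma-\Sigma'|^2}{|\Sigma-\widetilde\Sigma|^2}\geq\frac{N/2}{N(2r-1)}\geq\frac d{10k},
$$
because $2r-1\leq4k/d+1\leq5k/d$. Together with \eqref{eq:pyth}, this proves item two.
\end{proof}

Let $0<\varepsilon\leq1$. By item one, $\min\{qd,\lfloor d+d/\varepsilon\rfloor\}$ states always suffice for a squared error within a factor $1+\varepsilon$ of the optimum. Fewer than $d$ states do not suffice in general, as Example \ref{ex:sharp} with $N=d$ shows, and by item two at least $\min\{qd/2,d/(10\varepsilon)\}$ states may be needed. This establishes the order $d\min\{q,1/\varepsilon\}$ stated in the introduction. Moreover, since $\Lambda>0$ for $k<qd$, exact optimality can require all $qd$ states of the realizations in \cite{Kur}.

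\begin{remark}
Prop.\ \ref{prop:short} also applies when $\Sigma$ has an infinite-dimensional state space and $|\Sigma|<\infty$. Let $\delta:=|\Sigma-\widetilde\Sigma|$, and let $\Sigma_0$ be any $(m,n)$-multirate system with $d$ states and finite norm. Its chain $K$ satisfies $\overline n\err(K,\widetilde h)\leq|\widetilde\Sigma-\Sigma_0|^2$. Hence there is a stable $(m/q,n/q)$-multirate system $\Sigma''$ with $d$ states and
$$
 |\Sigma-\Sigma''|^2\leq\delta^2+C_0\big(\delta+|\Sigma-\Sigma_0|\big)^2.
$$
Up to an absolute factor, reducing the period and the state dimension together thus costs no more than the more expensive of the two reductions alone.
\end{remark}

\section{Final remarks}

The two items of Thm \ref{thm:main} behave differently at $k=d$. If $d+1$ divides $q$, then the best constant which serves all input directions at once is exactly $d+1$, whereas the constant for the Hilbert-Schmidt norm stays bounded.

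We have not tried to optimize $C$, and we only know that its best value lies between $1/10$ and $10^{11}$. The lower bounds use systems with several inputs and outputs, so smaller constants may hold for scalar systems. The chain in \eqref{eq:real} is obtained from a fixed point theorem, and we make no claim about the cost of computing it.

\end{document}
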